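# LAGRANGE MULTIPLIER RULES WITH FRÉCHET-TYPE NORMALS IN ARBITRARY BANACH SPACES UNDER WEAK CLOSEDNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplier rules stated with Fréchet normals or their limits hold for all closed data only in Asplund spaces. We show that this assumption on the spaces can be traded for a closedness assumption on the data. In arbitrary Banach spaces, a Pareto problem with weakly closed graphs and constraint set satisfies a fuzzy multiplier rule with Fréchet $\varepsilon$-normals and a weak* small error. If these sets are weakly closed at a linear rate, the multifunctions are pseudo-Lipschitz, and the cones are dually compact, then the exact rule holds with limiting coderivatives. These are limits of sequences in separable spaces and of bounded nets in general. We also identify the finest locally convex topology, weaker than the norm topology, that can replace the weak topology in these results. In every non-Asplund space, the linear rate cannot be replaced by a slower one, and the weak* error cannot be replaced by an error small in norm.

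**Key words.** multifunction, Pareto solution, limiting normal cone, weakly closed set, Asplund operator

**AMS subject classifications.** 49J52, 90C29, 46B22

## 1. Introduction

Let $X,Y_0,\dots,Y_m$ be Banach spaces, $\Omega\subset X$ a closed set, $F_i:X\to2^{Y_i}$ multifunctions with closed graphs, and $C_i\subset Y_i$ closed convex cones, where $C_0$ is not a subspace. We study the problem

$$C_0\text{-}\min F_0(x),\qquad F_i(x)\cap-C_i\ne\emptyset\ \ (1\le i\le m),\qquad x\in\Omega.\tag{1.1}$$

A pair $(\bar x,\bar y_0)\in\operatorname{Gr}(F_0)$ with $\bar x$ feasible is a *local Pareto solution* if $F_0(x)\cap(\bar y_0-C_0)\subset\bar y_0+C_0$ for all feasible $x$ near $\bar x$. A special case is

$$\min f_0(x),\qquad f_i(x)\le0\ \ (1\le i\le n),\qquad f_i(x)=0\ \ (n<i\le m),\qquad x\in\Omega.\tag{1.2}$$

Fix $\bar y_i\in F_i(\bar x)\cap-C_i$ for $i\ge1$. For Asplund spaces, pseudo-Lipschitz $F_i$, and dually compact $C_i$, Zheng and Ng [22, Theorem 4.2] obtained multipliers $c_i^*$ in the dual cones $C_i^+$ with

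$$\sum_{i=0}^m\|c_i^*\|=1,\qquad 0\in\sum_{i=0}^mD^*F_i(\bar x,\bar y_i)(c_i^*)+N(\Omega,\bar x),\tag{1.3}$$

where $N$ and $D^*$ are the limiting Fréchet normal cone and coderivative. In general Banach spaces they used the larger constructions of Clarke.

The Asplund assumption excludes $L^1$, $L^\infty$, $C[0,1]$, and $W^{1,1}$. It cannot simply be dropped, since every non-Asplund space contains a proper closed set with nonempty interior and no nonzero limiting normals [10]. Several ways around this are known. Convex problems can be treated by separation [11]. Borwein and Strojwas [3] studied normals to weakly compact sets. Fabian, Loewen, and Mordukhovich [9] used modified subdifferentials in Asplund generated spaces. Mordukhovich and Nghia [15] allowed an arbitrary range space for a single-valued Lipschitz constraint on an Asplund space. Finally, Ioffe's approximate normal cone [12] supports multiplier rules in every Banach space, but it is defined through finite dimensional sections rather than through Fréchet normals.

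Our aim is to find closedness assumptions on the data that make Fréchet-type normals sufficient in every Banach space. Let $\tau_X$ be the locally convex topology on $X$ generated by all bounded operators from $X$ into Asplund spaces. It is at least as fine as the weak topology, and it is the norm topology when $X$ is Asplund. Roughly speaking, we call $A$ *linearly $\tau_X$-closed* if the $\tau_X$-closure of the $r$-neighborhood of $A$ lies in the $\kappa r$-neighborhood of $A$, with $\kappa$ independent of $r$. We prove the following in arbitrary Banach spaces.

(A) If $\Omega$ and the graphs of the $F_i$ are closed in this topology, then a fuzzy rule holds with Fréchet $\varepsilon$-normals, a nonzero objective multiplier, and a weak* small error (Theorem 3.1).

(B) If these sets are linearly closed in this topology, the $F_i$ are pseudo-Lipschitz, and the $C_i$ are dually compact, then (1.3) holds (Theorem 4.1). In nonseparable spaces the limits defining $N$ and $D^*$ are taken along bounded nets.

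The closedness assumption in (B) holds for all closed sets in Asplund spaces, all closed convex sets, all weak* closed sets, and the epigraphs of weakly lower semicontinuous Lipschitz functions. It also holds for convex-valued pseudo-Lipschitz multifunctions from an Asplund space into any Banach space. These types of data may be mixed in one problem. For separable spaces, (B) contains [22, Theorem 4.2].

The assumptions are sharp in the following sense.

(C) Among locally convex topologies weaker than the norm topology, those that can replace $\tau_X$ in (A) or (B) are exactly the ones weaker than $\tau_X$ (Theorem 5.1).

(D) In every non-Asplund space, (B) fails for weakly closed sets with any prescribed rate slower than linear. The fuzzy rule with an error small in norm fails there even at the linear rate (Theorem 5.2).

In [22] the exact rule is derived from a fuzzy rule with an error small in norm. By (D), that route to (B) is not available. We instead follow Ioffe's idea of working on finite dimensional sections, and we lift the normals found there to $\varepsilon$-normals in the whole space. The linear rate is what keeps the lifted normals bounded. We do not obtain an exact rule for multifunctions that are merely partially sequentially normally compact.

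## 2. Preliminaries

We write $B_X$ for the closed unit ball, $B(a,r):=a+rB_X$, and $d(\cdot,A)$ for the distance to $A$. Products carry the sum norm. For a closed set $A\subset X$, $a\in A$, and $\varepsilon\ge0$, put

$$\hat N_\varepsilon(A,a):=\Big\{x^*\in X^*:\limsup_{A\ni x\to a}\frac{\langle x^*,x-a\rangle}{\|x-a\|}\le\varepsilon\Big\},\qquad \hat N:=\hat N_0 .$$

Let $\bar N(A,a)$ consist of the weak* limits of *bounded* nets $x_\iota^*\in\hat N_{\varepsilon_\iota}(A,a_\iota)$ with $a_\iota\to a$ in $A$ and $\varepsilon_\iota\to0$. If $X$ is separable, bounded subsets of $X^*$ are weak* metrizable, so $\bar N$ is the sequential cone $N$ of [22]. The coderivatives are

$$\hat D^*_\varepsilon F(x,y)(y^*):=\{x^*:(x^*,-y^*)\in\hat N_\varepsilon(\operatorname{Gr}(F),(x,y))\}$$

and $\bar D^*F$, defined in the same way from $\bar N$. For a function $f$, put

$$\hat\partial_\varepsilon f(x):=\Big\{x^*:\liminf_{h\to0}\frac{f(x+h)-f(x)-\langle x^*,h\rangle}{\|h\|}\ge-\varepsilon\Big\},\qquad\hat\partial:=\hat\partial_0 .$$

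For locally Lipschitz $f$, define $\bar\partial f$ from $\hat\partial_\varepsilon f$ by the same limiting process. For continuous convex $f$ it is the convex subdifferential $\partial f$.

Suppose that $f$ is $\ell$-Lipschitz near $x$ and that $A$ is its graph or epigraph. Testing with the points $(x',t+f(x')-f(x))\in A$ gives

$$(x^*,-\lambda)\in\hat N_\varepsilon(A,(x,t))\ \Longrightarrow\ x^*\in\hat\partial_{(1+\ell)\varepsilon}(\lambda f)(x).\tag{2.1}$$

We use two known forms of the fuzzy sum rule (see [8] and [5, Chapter 3]).

**PROPOSITION 2.1.** *Let $g_1,\dots,g_k$ be lower semicontinuous functions on an Asplund space $Z$ whose sum has a finite local minimum at $\bar z$. Suppose that all but one are Lipschitz near $\bar z$, or that $\dim Z<\infty$. Then for every $\gamma>0$ there are $z_j\in B(\bar z,\gamma)$ and $z_j^*\in\hat\partial g_j(z_j)$ with $\|\sum_jz_j^*\|\le\gamma$.*

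Call a seminorm $q$ on $X$ an *Asplund seminorm* if $q\le\|T\cdot\|$ for some bounded linear operator $T$ from $X$ into an Asplund space. Closed subspaces and finite products of Asplund spaces are Asplund. Hence multiples, sums, and finite maxima of Asplund seminorms are Asplund, and the norm of $X$ is an Asplund seminorm exactly when $X$ is Asplund. The topology $\tau_X$ is generated by all Asplund seminorms. We write $x^*\le q$ if $\langle x^*,x\rangle\le q(x)$ for all $x$.

The following form of the factorization theorem for Asplund operators is needed only in section 5 (see [21] and [6, Chapters 4 and 5]).

**PROPOSITION 2.2.** *If a continuous seminorm $q$ on $X$ is not Asplund, then there are $\delta>0$ and a nonempty set $D\subset\{x^*:x^*\le q\}$ all of whose nonempty relatively weak\* open subsets have norm diameter greater than $\delta$.*

**DEFINITION 2.1.** Let $\tau$ be a locally convex topology on $X$ weaker than the norm topology, and let $\bar a$ be a point of a closed set $A\subset X$. Put $A_\rho:=A\cap B(\bar a,\rho)$. We say that $A$ is *linearly $\tau$-closed around $\bar a$* if there are $\rho,\kappa>0$ such that, for all $r\ge0$,

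$$x\in B(\bar a,\rho)\cap\operatorname{cl}_\tau(A_\rho+rB_X)\ \Longrightarrow\ d(x,A)\le\kappa r.\tag{2.2}$$

If (2.2) is required only for $r=0$, we say that $A$ is *$\tau$-closed around $\bar a$*. For $\tau=\tau_X$ we speak of *linearly a-closed* and *a-closed* sets.

Both properties pass to finer topologies. In particular, their weak and weak* versions imply their $\tau_X$ versions.

**PROPOSITION 2.3.** *A closed set $A$ is linearly a-closed around $\bar a$ in each of the following cases.*

(a) *$A$ lies in an Asplund space, or is convex, or is weak\* closed in a dual space.*

(b) *$A$ is the epigraph of $f$, $\bar a=(\bar x,f(\bar x))$, and $f$ is Lipschitz and $\tau_X$-lower semicontinuous on a ball centered at $\bar x$.*

(c) *$A$ is the graph of $f:X\to Y$, $\bar a=(\bar x,f(\bar x))$, and $f$ is Lipschitz and $\tau_X$-to-weak continuous on such a ball.*

(d) *$A$ is the graph of a convex-valued $F:X\to2^Y$ that is pseudo-Lipschitz at $\bar a$, and $X$ is Asplund.*

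*Proof.* Suppose that on some ball $B(\bar a,2\rho)$ there is an $\ell$-Lipschitz function $\psi\ge d(\cdot,A)$ that vanishes on $A$ and is lower semicontinuous for the topology generated by the Asplund seminorms. For $r\le\rho$ we have $\psi\le\ell r$ on $A_\rho+rB_X$, and hence at every $x$ as in (2.2). For $r>\rho$ we have $d(x,A)\le\rho<r$. So (2.2) holds with $\kappa=\max\{1,\ell\}$.

In the four cases, take $\psi$ to be $d(\cdot,A)$, $\max\{f(x)-t,0\}$, $\|y-f(x)\|$, and $d(y,F(x))$, respectively. The last function is Lipschitz near $\bar a$ by [18] and weakly lower semicontinuous in $y$. It is therefore lower semicontinuous for the product of the norm and weak topologies. ∎

Here are two nonconvex examples in non-Asplund spaces.

- For a nonempty closed $U\subset R^d$, consider $A=\{x\in L^\infty([0,1];R^d):x(t)\in U\text{ a.e.}\}$. Its distance function $\operatorname{ess\,sup}_td(x(t),U)$ is lower semicontinuous for the $L^2$ norm, which is an Asplund seminorm. So $A$ is linearly a-closed.
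- Let $G$ be a bounded Lipschitz domain and $j\ge0$ a Lipschitz integrand that is quasiconvex in Morrey's sense. Then $\int_Gj(\nabla x)$ is $L^1$-lower semicontinuous on $W^{1,1}(G;R^d)$ by [1]. The embedding into $L^1$ is compact, so it factors through a reflexive space, and (b) applies.

The next two lemmas are our main tools. The first produces an $\varepsilon$-normal from an inequality involving an Asplund seminorm.

**LEMMA 2.1.** *Let $A\subset X$ be closed, $u\in A$, $L\subset X$ a finite dimensional subspace, $p\in L^*$, and $\eta,r>0$. Suppose that an Asplund seminorm $q$ satisfies*

$$\langle p,h\rangle\le q(u+h-a)+\frac{\eta r}4\qquad\forall h\in rB_L,\ \forall a\in A\cap B(u,r).\tag{2.3}$$

*Then there are $a\in A\cap B(u,r)$ and $a^*\in\hat N_{3\eta}(A,a)$ with $a^*\le q$ and $\|a^*|_L-p\|\le2\eta$.*

*Proof.* Assume that $u=0$. After rescaling and passing to the closure of the range, we can write $q=g\circ T$, where $T:X\to Z$, $\|T\|\le1$, $Z$ is Asplund, and $g$ is a continuous seminorm on $Z$. Define

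$$\varphi(z):=\inf\{g(z-Ta)+\eta\|a\|:a\in A\cap rB_X\}.$$

Then $\varphi(0)=0$ and $|\varphi(z)-\varphi(z')|\le g(z-z')$.

Let $h_0$ minimize $\varphi(Th)-\langle p,h\rangle+\eta\|h\|$ over $rB_L$. The minimum is at most $0$, and $\varphi(Th_0)\ge\langle p,h_0\rangle-\eta r/4$ by (2.3). Therefore

$$\|h_0\|\le r/4,\qquad\varphi(Th_0)\le\langle p,h_0\rangle.\tag{2.4}$$

Thus $(Th_0,h_0)$ is a local minimizer of $\varphi(z)-\langle p,h\rangle+\eta\|h\|$ on the subspace $\{(Th,h):h\in L\}$ of the Asplund space $Z\times L$. Apply Proposition 2.1 to this function and the indicator of the subspace, with $\gamma$ small. We obtain $z\in Z$ and $z^*\in\hat\partial\varphi(z)$ such that $a^*:=T^*z^*$ satisfies

$$g(z-Th_0)\le\eta r/16,\qquad\|a^*|_L-p\|\le2\eta.$$

The Lipschitz estimate for $\varphi$ gives $z^*\le g$, and so $a^*\le q$.

Choose $s\in(0,r/4)$ and then $a_0\in A\cap rB_X$ such that

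$$\varphi(z+w)\ge\varphi(z)+\langle z^*,w\rangle-\eta\|w\|\qquad\forall w\in sB_Z,\tag{2.5}$$

$$g(z-Ta_0)+\eta\|a_0\|\le\varphi(z)+\eta s/2.\tag{2.6}$$

By (2.3), $g(z-Ta_0)\ge\langle p,h_0\rangle-\eta r/4-\eta r/16$. By (2.4), $\varphi(z)\le\langle p,h_0\rangle+\eta r/16$. Hence (2.6) gives $\|a_0\|\le r/2$, and so $B(a_0,s)\subset rB_X$. For $a\in A\cap B(a_0,s)$ it follows that

$$\varphi(z+T(a-a_0))\le g(z-Ta_0)+\eta\|a\|\le\varphi(z)+\eta s/2+\eta\|a-a_0\|.$$

Together with (2.5), this yields

$$\chi(a):=2\eta\|a-a_0\|-\langle a^*,a-a_0\rangle\ge\chi(a_0)-\eta s/2 .$$

By the Ekeland variational principle, some $a\in A\cap B(a_0,s/2)$ minimizes $\chi+\eta\|\cdot-a\|$ over $A\cap B(a_0,s)$. Then $\langle a^*,a'-a\rangle\le3\eta\|a'-a\|$ for all $a'\in A$ near $a$. ∎

**LEMMA 2.2.** *Let $A\subset X$ be closed, $\bar a\in A$, $L\subset X$ a finite dimensional subspace, and $\varepsilon>0$.*

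(i) *Let $A$ be a-closed around $\bar a$ with radius $\rho$. If $u\in A$, $\|u-\bar a\|<\rho$, and $p\in L^*$ is a Fréchet normal to $(A-u)\cap L$ at $0$, then there are $a\in A\cap B(u,\varepsilon)$ and $a^*\in\hat N_\varepsilon(A,a)$ with $\|a^*|_L-p\|\le\varepsilon$.*

(ii) *Let $A$ be linearly a-closed around $\bar a$ with constants $\rho,\kappa$. If $v\in B(\bar a,\rho/4)$ and $p\in L^*$ is a Fréchet subgradient of $L\ni h\mapsto d(v+h,A)$ at $0$, then there are $a\in A$ and $a^*\in\hat N_\varepsilon(A,a)$ with*

$$\|a-v\|\le d(v,A)+\varepsilon,\qquad\|a^*\|\le\kappa,\qquad\|a^*|_L-p\|\le\varepsilon.$$

*Proof.* Put $\eta:=\varepsilon/3$. For the radius $r$ chosen below, let $K:=\{h\in rB_L:\langle p,h\rangle\ge\eta r/4\}$. This set is compact, and (2.3) needs checking only for $h\in K$.

(i) Choose $r<\varepsilon$ so small that $B(u,r)\subset B(\bar a,\rho)$ and $(u+K)\cap A=\emptyset$. The latter is possible because $p$ is a Fréchet normal. The compact set $u+K$ then misses $\operatorname{cl}_{\tau_X}A_\rho$. Hence some Asplund seminorm $q$ satisfies $q(u+h-a)\ge r\|p\|$ for all $h\in K$ and $a\in A_\rho$. Apply Lemma 2.1.

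(ii) Choose $r<\min\{\varepsilon/2,\rho/4\}$ such that

$$d(v+h,A)\ge d(v,A)+\langle p,h\rangle-\eta r/16\qquad\forall h\in rB_L.$$

Take $u\in A$ with $\|u-v\|\le d(v,A)+\min\{r,\eta r/16\}$. Then $B(u,r)\subset B(\bar a,\rho)$ and

$$d(u+h,A)\ge\langle p,h\rangle-\eta r/8\qquad\forall h\in rB_L.$$

Fix $h\in K$ and define $t>0$ by $\kappa t=\langle p,h\rangle-3\eta r/16$. Since $d(u+h,A)>\kappa t$, (2.2) shows that $u+h\notin\operatorname{cl}_{\tau_X}(A_\rho+tB_X)$. So some Asplund seminorm $q'$ satisfies $q'(u+h-a-b)\ge t$ for all $a\in A_\rho$ and $b\in tB_X$. The seminorm

$$q_h(x):=\inf_{b\in X}\{\|b\|+q'(x-b)\}$$

is dominated both by $q'$ and by $\|\cdot\|$, and $q_h(u+h-a)\ge t$ for all $a\in A_\rho$. Consequently, for all $h'\in L$ close to $h$,

$$\kappa q_h(u+h'-a)\ge\langle p,h'\rangle-\eta r/4\qquad\forall a\in A_\rho.$$

By compactness of $K$, the maximum $q$ of finitely many of the seminorms $\kappa q_h$ satisfies (2.3). (Take $q=0$ if $K=\emptyset$.) It is an Asplund seminorm and $q\le\kappa\|\cdot\|$. Lemma 2.1 completes the proof. ∎

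## 3. A fuzzy Lagrange multiplier rule

In this section and the next, $X$ and $Y_i$ are arbitrary Banach spaces, $(\bar x,\bar y_0)$ is a local Pareto solution of (1.1), and $\bar y_i\in F_i(\bar x)\cap-C_i$ for $i\ge1$. Fix $c_0\in C_0\setminus(-C_0)$ with $\|c_0\|=1$. For all feasible $x$ near $\bar x$,

$$F_0(x)\cap(\bar y_0-tc_0-C_0)=\emptyset\qquad\forall t>0.\tag{3.1}$$

Indeed, a point of this intersection would lie in $\bar y_0+C_0$, and this forces $-tc_0\in C_0$.

For scalar problems, rules with weak* errors are due to Borwein, Treiman, and Zhu [4] in reflexive spaces and to Ngai and Théra [17] in Asplund spaces.

**THEOREM 3.1.** *Suppose that $\Omega$ is a-closed around $\bar x$ and that each $\operatorname{Gr}(F_i)$ is a-closed around $(\bar x,\bar y_i)$. Let $\varepsilon>0$, and let $V\subset X^*$ and $V_i\subset Y_i^*$ be weak\* neighborhoods of $0$. Then there are $w\in\Omega\cap B(\bar x,\varepsilon)$, $(x_i,y_i)\in\operatorname{Gr}(F_i)\cap B((\bar x,\bar y_i),\varepsilon)$, and $y_i^*\in C_i^++V_i$ such that*

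$$\langle y_0^*,c_0\rangle=1,\qquad0\in\sum_{i=0}^m\hat D_\varepsilon^*F_i(x_i,y_i)(y_i^*)+\hat N_\varepsilon(\Omega,w)+V.$$

*Proof.* Choose finite dimensional subspaces $L\subset X$ and $L_i\subset Y_i$, with $c_0\in L_0$, such that $V$ and $V_i$ contain every functional whose restriction to $L$ or $L_i$, respectively, has sufficiently small norm. In $L\times\prod_iL_i\times R$, with points $(h,k_0,\dots,k_m,t)$, consider the closed sets

$$S_i:=\{\bar y_i+k_i\in F_i(\bar x+h)\}\quad(0\le i\le m),\qquad S_{m+1}:=\{\bar x+h\in\Omega\},$$

$$S_{m+2}:=\{k_0\in tc_0-C_0,\ k_i\in-C_i\ (1\le i\le m)\}.$$

By (3.1), the origin is a local minimizer of $t$ on their intersection. Apply Proposition 2.1, with a small $\gamma>0$, to $t$ and the indicators of these sets. The resulting Fréchet normals have the following form.

- For $i\le m$, the normal to $S_i$ has only the components $(p_i,-r_i)\in L^*\times L_i^*$. This pair is a Fréchet normal to the corresponding section of $\operatorname{Gr}(F_i)$.
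- The normal to $S_{m+1}$ is a Fréchet normal $p\in L^*$ to a section of $\Omega$.
- The normal to the convex cone $S_{m+2}$ is $(0,d_0,\dots,d_m,-\langle d_0,c_0\rangle)$, where $d_i\ge0$ on $C_i\cap L_i$.

They satisfy

$$\Big\|p+\sum_ip_i\Big\|\le\gamma,\qquad\|r_i-d_i\|\le\gamma,\qquad|\langle d_0,c_0\rangle-1|\le\gamma.$$

Lemma 2.2(i) gives $w^*\in\hat N_\gamma(\Omega,w)$ and $(x_i^*,-y_i^*)\in\hat N_\gamma(\operatorname{Gr}(F_i),(x_i,y_i))$ at points within $2\gamma$ of the reference points. Their restrictions are within $\gamma$ of $p$ and $(p_i,-r_i)$. By the bipolar theorem, $d_i$ lies in the closure of $C_i^+|_{L_i}$, so there is $c_i^*\in C_i^+$ with $\|c_i^*|_{L_i}-d_i\|\le\gamma$. Hence

$$\Big\|\Big(w^*+\sum_ix_i^*\Big)\Big|_L\Big\|\le(m+3)\gamma,\qquad\|(y_i^*-c_i^*)|_{L_i}\|\le3\gamma,\qquad|\langle y_0^*,c_0\rangle-1|\le3\gamma.$$

Divide all functionals by $\langle y_0^*,c_0\rangle$. For $\gamma$ small enough this gives the conclusion. ∎

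## 4. Exact Lagrange multiplier rules

A multifunction $F$ is *pseudo-Lipschitz* at $(\bar x,\bar y)\in\operatorname{Gr}(F)$ if, for some $\ell,\delta>0$,

$$F(x)\cap B(\bar y,\delta)\subset F(x')+\ell\|x-x'\|B_Y\qquad\forall x,x'\in B(\bar x,\delta).$$

As in [22], a cone $C\subset Y$ is *dually compact* if some compact $K\subset Y$ satisfies $\|y^*\|\le\max_{y\in K}\langle y^*,y\rangle$ for all $y^*\in C^+$. This holds if $\operatorname{int}C\ne\emptyset$ or $\dim Y<\infty$. It implies that bounded weak* null nets in $C^+$ are norm null.

**THEOREM 4.1.** *Suppose that each $C_i$ is dually compact and that each $F_i$ is pseudo-Lipschitz at $(\bar x,\bar y_i)$. Suppose also that $\Omega$ and each $\operatorname{Gr}(F_i)$ are linearly a-closed around $\bar x$ and $(\bar x,\bar y_i)$, respectively. Then there are $c_i^*\in C_i^+$, with $\langle c_i^*,\bar y_i\rangle=0$ for $i\ge1$, such that*

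$$\sum_{i=0}^m\|c_i^*\|=1,\qquad0\in\sum_{i=0}^m\bar D^*F_i(\bar x,\bar y_i)(c_i^*)+\bar N(\Omega,\bar x).$$

*In particular, (1.3) holds if the spaces are separable.*

*Proof.* Write $z=(x,y_0,\dots,y_m)$ and $\bar z=(\bar x,\bar y_0,\dots,\bar y_m)$. Put

$$M:=\{z:x\in\Omega,\ y_i\in F_i(x)\ \forall i\},\qquad\pi(z):=d(x,\Omega)+\sum_{i=0}^md((x,y_i),\operatorname{Gr}(F_i)).$$

There are $\beta,\delta>0$ such that

$$d(z,M)\le\beta\pi(z)\qquad\forall z\in B(\bar z,\delta).\tag{4.1}$$

To see this, choose $w\in\Omega$ and $(x_i,v_i)\in\operatorname{Gr}(F_i)$ almost realizing the distances in $\pi(z)$. Then use the pseudo-Lipschitz property to replace $v_i$ by a point of $F_i(w)$ within $\ell\|x_i-w\|$ of it.

We take $\delta<1$ so small that (3.1) holds for feasible $x\in B(\bar x,\delta)$. For $0<s<\delta$, define

$$\theta_s(z):=d(y_0-\bar y_0+s^2c_0,-C_0)+\sum_{i=1}^md(y_i,-C_i).$$

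This function is convex and $1$-Lipschitz, and $\theta_s(\bar z)\le s^2$. By (3.1), it is positive on $M\cap B(\bar z,\delta)$. The Ekeland principle gives $z_s\in M\cap B(\bar z,s)$ minimizing $\theta_s+s\|\cdot-z_s\|$ over $M\cap B(\bar z,\delta)$. By exact penalization [7, Proposition 2.4.3] and (4.1), $z_s$ is an unconstrained local minimizer of

$$\theta_s+s\|\cdot-z_s\|+2\beta\pi.\tag{4.2}$$

Let $L\subset X$ and $L_i\subset Y_i$ be finite dimensional subspaces. Restrict (4.2) to $z_s+(L\times\prod_iL_i)$ and apply Proposition 2.1, treating each distance in $\pi$ as a separate summand. Take $\gamma\le s$ so small that $\theta_s>0$ on $B(z_s,\gamma)$.

By the Hahn–Banach theorem, the subgradient obtained for the restriction of $\theta_s$ extends to some $(0,c_0^*,\dots,c_m^*)\in\partial\theta_s(z')$, where $z'\in B(\bar z,2s)$ and $\theta_s(z')>0$. Since

$$d(y,-C_i)=\max\{\langle c^*,y\rangle:c^*\in C_i^+,\ \|c^*\|\le1\},$$

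we get

$$c_i^*\in C_i^+,\qquad\max_i\|c_i^*\|=1,\qquad|\langle c_i^*,\bar y_i\rangle|\le4s\quad(i\ge1).\tag{4.3}$$

For small $s$, apply Lemma 2.2(ii) with $\varepsilon=s$ to the subgradients of the restricted distance functions, and multiply by $2\beta$. We obtain

$$w^*\in\hat N_{2\beta s}(\Omega,w),\qquad(x_i^*,-y_i^*)\in\hat N_{2\beta s}(\operatorname{Gr}(F_i),(x_i,y_i))$$

at points within $4s$ of the reference points. Their norms are at most $2\beta\kappa$, where $\kappa$ is the largest of the constants in (2.2). Moreover,

$$\Big\|\Big(w^*+\sum_ix_i^*\Big)\Big|_L\Big\|\le\beta's,\qquad\|(c_i^*-y_i^*)|_{L_i}\|\le\beta's,\tag{4.4}$$

where $\beta':=2+2\beta(m+2)$.

These bounds do not depend on the subspaces. Direct the indices $(s,L,L_0,\dots,L_m)$ by letting $s$ decrease and the subspaces increase, and pass to a subnet along which all the functionals converge weak*. Denote the limits by the same letters. Then $w^*\in\bar N(\Omega,\bar x)$ and $x_i^*\in\bar D^*F_i(\bar x,\bar y_i)(y_i^*)$.

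By (4.4), $y_i^*=c_i^*$ and $w^*+\sum_ix_i^*=0$. By (4.3), $c_i^*\in C_i^+$ and $\langle c_i^*,\bar y_i\rangle=0$ for $i\ge1$. Finally, (4.3) and dual compactness show that the $c_i^*$ are not all zero. It remains to normalize. ∎

**COROLLARY 4.1.** *Let $\bar x$ be a local solution of (1.2) in a Banach space $X$, with $\Omega$ linearly a-closed around $\bar x$. Suppose that on a ball centered at $\bar x$ all $f_i$ are Lipschitz, $f_0,\dots,f_n$ are $\tau_X$-lower semicontinuous, and $f_{n+1},\dots,f_m$ are $\tau_X$-continuous. (Weak lower semicontinuity and weak continuity suffice.) Then there are $\lambda_i\in R$ with $\lambda_0,\dots,\lambda_n\ge0$ and $\lambda_if_i(\bar x)=0$ for $i\ge1$ such that*

$$\sum_{i=0}^m|\lambda_i|=1,\qquad0\in\sum_{i=0}^m\bar\partial(\lambda_if_i)(\bar x)+\bar N(\Omega,\bar x).$$

*Proof.* On the closed ball, take $F_i(x)=[f_i(x),\infty)$ and $C_i=R_+$ for $i\le n$, and $F_i(x)=\{f_i(x)\}$ and $C_i=\{0\}$ for $i>n$. Let $F_i$ be empty elsewhere. Apply Proposition 2.3(b), (c), Theorem 4.1, and (2.1). ∎

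Lemma 2.2 also extends the representation of Clarke's normal cone $N_c$ that is known in Asplund spaces [16].

**COROLLARY 4.2.** *If a closed subset $A$ of a Banach space is linearly a-closed around $\bar a$, then $N_c(A,\bar a)$ is the weak\* closed convex hull of $\bar N(A,\bar a)$.*

*Proof.* Let $d^\circ(h)\ge0$ be Clarke's directional derivative of $d(\cdot,A)$ at $\bar a$. By the bipolar theorem, it suffices to show that $d^\circ(h)=0$ if and only if $\langle a^*,h\rangle\le0$ for all $a^*\in\bar N(A,\bar a)$.

Let $d^\circ(h)=0$ and $\gamma>0$. For $a\in A$ near $\bar a$ and small $t>0$ we have $d(a+th,A)<\gamma t$. So each $a^*\in\hat N_\varepsilon(A,a)$ satisfies $\langle a^*,h\rangle\le\gamma\|a^*\|+\varepsilon(\|h\|+\gamma)$. Pass to limits of bounded nets and let $\gamma\to0$.

If $d^\circ(h)>\gamma>0$, there are points $v$ arbitrarily near $\bar a$ at which $t\mapsto d(v+th,A)$ has derivative greater than $\gamma$ at $0$. Apply Lemma 2.2(ii) with $L=Rh$. A weak* cluster point of the resulting normals is an $a^*\in\bar N(A,\bar a)$ with $\langle a^*,h\rangle\ge\gamma$. ∎

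## 5. Sharpness of the assumptions

We first show that $\tau_X$ is the right topology. The argument adapts the classical use of rough norms [14, 10].

**THEOREM 5.1.** *For a locally convex topology $\tau$ on a Banach space $X$, weaker than the norm topology, the following are equivalent.*

(a) *$\tau$ is weaker than or equal to $\tau_X$.*

(b) *The conclusion of Theorem 3.1 holds whenever $Y_i=R$, $\Omega$ is $\tau$-closed, and the graphs are closed in $(X,\tau)\times R$.*

(c) *The conclusion of Corollary 4.1 holds whenever $\Omega=X$ and the $f_i$ are Lipschitz and $\tau$-continuous.*

*Proof.* We have shown that (a) implies (b) and (c). Suppose that some $\tau$-continuous seminorm is not Asplund. Take $D$ and $\delta$ from Proposition 2.2 and put $g(x):=\sup_{\mu\in D}\langle\mu,x\rangle$. This function is sublinear, Lipschitz, and $\tau$-continuous.

For $x\in X$ and $t>0$, the set $\{\mu\in D:\langle\mu,x\rangle>g(x)-t^2\}$ contains $\mu,\nu$ with $\langle\mu-\nu,h\rangle>\delta$ for some unit vector $h$. Hence

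$$g(x+th)+g(x-th)-2g(x)\ge\delta t-2t^2 .$$

It follows that $\hat\partial_\varepsilon(-g)(x)=\emptyset$ for all $x$ and all $\varepsilon<\delta/2$.

Choose $\bar x$ with $g(\bar x)=1$. It minimizes $f_0:=-g$ subject to $f_1:=g-1\le0$. By (2.1), the conclusion of Theorem 3.1 fails for $F_i=\{f_i\}$ and small $\varepsilon$. In Corollary 4.1 we would need $\lambda_0=0$, and then $0\in\partial g(\bar x)$. This contradicts $g(0)<g(\bar x)$. ∎

Next we turn to the error term and the rate. The construction combines a tree of weak* open sets in the manner of Stegall [20] with a triangular system in the manner of James [13]. Vectors are summed along branches as in the tree embeddings of [2]. The tree removes the required normals, and a small multiple of the triangular system makes the set weakly closed.

**THEOREM 5.2.** *On every non-Asplund Banach space $X$ there is a continuous sublinear function $g$ with the following properties.*

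(i) *There are $\varepsilon>0$ and a closed set $\Omega$, linearly weakly closed around $0$, such that $0$ minimizes $g$ over $\Omega$ but*

$$0\notin\partial g(x)+\hat N_\varepsilon(\Omega,w)+\varepsilon B_{X^*}\qquad\forall x\in X,\ \forall w\in\Omega.$$

(ii) *Let $\omega(r)/r\to\infty$ as $r\downarrow0$. There is a closed set $\Omega$, with $\Omega\cap B_X$ weakly closed, such that for all small $r>0$*

$$x\in\operatorname{cl}_w\big((\Omega\cap B_X)+rB_X\big)\ \Longrightarrow\ d(x,\Omega)\le\omega(r),$$

*and such that $0$ minimizes $g$ over $\Omega$ but $0\notin\partial g(0)+\bar N(\Omega,0)$.*

*Proof.* **Step 1: the function.** Apply Proposition 2.2 to the norm, obtaining $D$ and $\delta$. We claim the following.

(R) For every nonempty relatively weak* open $U\subset D$ and every closed subspace $H$ of finite codimension, there are $\mu,\nu\in U$ and $h\in B_H$ with $\langle\mu-\nu,h\rangle>\delta/4$.

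Otherwise the bounded set $U$ lies within $\delta/4$ of a translate of the finite dimensional space $H^\perp$. It is then covered by finitely many closed balls of radius $\delta/3$. These are weak* closed, so one of them contains a nonempty relatively open subset of $U$. This contradicts the choice of $D$.

Fix a unit vector $e$ and $e^*\in X^*$ with $\langle e^*,e\rangle=1$. Replace $D$ by its image under $\mu\mapsto\mu+(1-\langle\mu,e\rangle)e^*$. Property (R) persists, as one sees by using $H\cap\ker e^*$. Put

$$g(x):=\sup_{\mu\in D}\langle\mu,x\rangle,\qquad b:=\sup_{\mu\in D}\|\mu\|\ge1.$$

Every subgradient $\mu$ of $g$ lies in the weak* closed convex hull of $D$, and so

$$\langle\mu,e\rangle=1,\qquad\|\mu\|\le b.\tag{5.1}$$

**Step 2: the vectors.** Let $S$ be the set of nonempty finite sequences of signs, and let $|\sigma|$ be the length of $\sigma$. We construct nonempty relatively open sets $D_\sigma\subset D$, vectors $v_\sigma\in X$ and $d_n\in B_X$, and functionals $z_n^*\in B_{X^*}$. With $D_\emptyset=D$, they will satisfy

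$$D_{\sigma\pm}\subset D_\sigma,\qquad v_{\sigma+}+v_{\sigma-}=-2e,\qquad\langle\mu,v_{\sigma\pm}\rangle>1\quad\forall\mu\in D_{\sigma\pm},\tag{5.2}$$

$$\langle z_k^*,v_\sigma\rangle=0,\qquad\langle z_k^*,d_n\rangle=\begin{cases}1/2,&k\le n,\\0,&k>n.\end{cases}\tag{5.3}$$

Since $X$ is not reflexive, there is $x^{**}\in X^{**}$ with $\|x^{**}\|<1$ and $d(x^{**},X)>1/2$. At stage $n\ge1$, choose $z_n^*\in B_{X^*}$ with $\langle x^{**},z_n^*\rangle=1/2$ that vanishes on $e$ and on the finitely many vectors already chosen. By Helly's lemma, choose $d_n\in B_X$ with $\langle z_k^*,d_n\rangle=1/2$ for $k\le n$.

For each $\sigma$ of length $n-1$, property (R) gives $\mu_\pm\in D_\sigma$ and $h\in\bigcap_{k\le n}\ker z_k^*$ with $\|h\|\le16/\delta$ and $\langle\mu_+-\mu_-,h\rangle>4$. Set

$$v_{\sigma\pm}:=\pm\big(h-\tfrac12\langle\mu_++\mu_-,h\rangle e\big)-e,\qquad D_{\sigma\pm}:=\{\mu\in D_\sigma:\langle\mu,v_{\sigma\pm}\rangle>1\}.$$

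Then $\mu_\pm\in D_{\sigma\pm}$, and (5.2) and (5.3) hold. Also $\|v_\sigma\|\le\Lambda:=1+16(1+b)/\delta$.

**Step 3: the set.** Let $\mathcal T$ consist of the nonnegative $t\in\ell_1(S)$ whose support is totally ordered by extension of sequences. Let $\alpha:[0,\infty)\to[0,1/(4b)]$ be continuous, concave, nondecreasing, and positive on $(0,\infty)$. Define

$$Pt:=\sum_\sigma t_\sigma v_\sigma,\qquad Q(t):=\alpha(\|t\|)\sum_\sigma t_\sigma d_{|\sigma|},\qquad\Phi:=P+Q,\qquad\Omega:=\Phi(\mathcal T).$$

Since $\alpha(s)/s$ is nonincreasing,

$$\|Q(t)-Q(t')\|\le2\alpha(\max\{\|t\|,\|t'\|\})\,\|t-t'\|.\tag{5.4}$$

In particular, $\Phi$ is $(\Lambda+1)$-Lipschitz.

If $t\in\mathcal T$ has finite support with longest element $\sigma$, then any $\mu\in D_\sigma$ shows that $g(Pt)\ge\|t\|$. By density and the bound on $\alpha$,

$$b\|\Phi(t)\|\ge g(\Phi(t))\ge\|t\|/2\qquad\forall t\in\mathcal T.\tag{5.5}$$

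Thus $0$ minimizes $g$ over $\Omega$.

**Step 4: weak closures.** Let $\rho>0$ and $r\ge0$. Let $x$ be the weak limit of a net $\Phi(t_\iota)+u_\iota$ with $\|\Phi(t_\iota)\|\le\rho$ and $\|u_\iota\|\le r$. By (5.5), the net $(t_\iota)$ is bounded. Passing to a subnet, we may assume that $t_\iota\to t\in\mathcal T$ coordinatewise and that $\|t_\iota\|\to\|t\|+\theta$ with $\theta\ge0$. Then $\|t_\iota-t\|\to\theta$.

There are only finitely many $\sigma$ with $|\sigma|<k$, so (5.3) gives

$$\langle z_k^*,x\rangle\ge\tfrac12\theta\alpha(\theta)-r\qquad\forall k.$$

On the other hand, $z_k^*\to0$ pointwise on the closed linear span $X_0$ of the $v_\sigma$ and $d_n$, and $d(x,X_0)\le r$. Hence $\limsup_k\langle z_k^*,x\rangle\le r$. We conclude that

$$\theta\alpha(\theta)\le4r,\qquad\|x-\Phi(t)\|\le(\Lambda+1)\theta+r.\tag{5.6}$$

For $r=0$ this gives $x=\Phi(t)$. So every $\Omega\cap\rho B_X$ is weakly closed, and $\Omega$ is closed.

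**Step 5: normals.** Let $x^*\in\hat N_\varepsilon(\Omega,\Phi(t))$ and $s>0$. Truncate $t$ to a finitely supported $t'$ with $\|t-t'\|\le s^2$. Let $\sigma$ be the longest element of its support, or the empty sequence if $t'=0$. Obtain $t^\pm\in\mathcal T$ from $t'$ by placing mass $s$ at $\sigma\pm$. By (5.4), as $s\downarrow0$,

$$\|\Phi(t^\pm)-\Phi(t)-sv_{\sigma\pm}\|\le2\alpha(\|t\|)s+o(s).$$

Test $x^*$ at the two points $\Phi(t^\pm)$ and average. By (5.2), letting $s\downarrow0$ gives

$$-\langle x^*,e\rangle\le2\alpha(\|t\|)\|x^*\|+(\Lambda+1)\varepsilon.\tag{5.7}$$

**Step 6: proof of (i).** Take $\alpha\equiv1/(4b)$. By (5.6), $\Omega$ is linearly weakly closed around $0$. Suppose that $\|\mu+x^*\|\le\varepsilon$ for a subgradient $\mu$ of $g$ and an $\varepsilon$-normal $x^*$ to $\Omega$. Then (5.1) and (5.7) give

$$1-\varepsilon\le\frac{b+\varepsilon}{2b}+(\Lambda+1)\varepsilon,$$

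which is false for small $\varepsilon$.

**Step 7: proof of (ii).** Put $\Gamma:=2(\Lambda+1)$ and choose $r_0>0$ such that $\omega(r)\ge20b\Gamma r$ for $0<r\le r_0$. For $\theta>0$ define

$$\xi(\theta):=\sup\{5r/\theta:0<r\le r_0,\ \omega(r)\le\Gamma\theta\},\qquad\sup\emptyset:=0.$$

Each admissible $r$ satisfies $r\le\theta/(20b)$ and $5r/\theta\le5\Gamma r/\omega(r)$. Hence $\xi\le1/(4b)$, and $\xi(\theta)\to0$ as $\theta\downarrow0$. Set $\xi(0)=0$, and let $\alpha$ be the least concave majorant of $\max\{\xi(\theta),\min\{\theta,1/(4b)\}\}$. It has the properties required in Step 3, and $\alpha(0)=0$.

Let $0<r\le r_0$ and $\theta\alpha(\theta)\le4r$. Then $\Gamma\theta<\omega(r)$, since otherwise $\alpha(\theta)\ge5r/\theta$. As $r\le\omega(r)/2$, (5.6) gives $d(x,\Omega)\le\omega(r)$.

Finally, if $\Phi(t_\iota)\to0$, then $\alpha(\|t_\iota\|)\to0$ by (5.5). So (5.7) shows that $\langle x^*,e\rangle\ge0$ for all $x^*\in\bar N(\Omega,0)$. By (5.1), $0\notin\partial g(0)+\bar N(\Omega,0)$. ∎

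By (i), the fuzzy rule of [22, Corollary 3.2] can fail for a problem to which Theorem 4.1 applies. We close with the sequential form of weak closedness, which is the form usually met in existence theory.

**COROLLARY 5.1.** *A Banach space $X$ contains no isomorphic copy of $\ell_1$ if and only if the conclusion of Theorem 3.1 holds for all problems (1.1) on $X$ with finite dimensional $Y_i$ and weakly sequentially closed $\Omega$ and $\operatorname{Gr}(F_i)$.*

*Proof.* In a space containing no copy of $\ell_1$, bounded weakly sequentially closed sets are weakly closed. For separable spaces this is due to Rosenthal [19], and the general case follows from the countable tightness of the weak topology. So Theorem 3.1 applies.

Conversely, suppose that $\ell_1\subset X$, with unit vectors $e_n$, and extend the norm of $\ell_1$ to an equivalent norm $|\cdot|$ on $X$. Let

$$F_0(x):=[|x|,\infty),\qquad C_0:=R_+,\qquad\Omega:=\{x\in\ell_1:|x|\ge1\}.$$

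The set $\Omega$ is weakly sequentially closed by Schur's theorem, and $\bar x=e_1$ is a solution.

For $w=(w_n)\in\Omega$ near $e_1$, small $s>0$, and $n>1$ with $2|w_n|\le s^2$, both points $w-se_1\pm(s+s^2)e_n$ lie in $\Omega$. Thus every $w^*\in\hat N_\varepsilon(\Omega,w)$ satisfies $\langle w^*,e_1\rangle\ge-O(\varepsilon)$. By (2.1) and convexity, every $x^*\in\hat D^*_\varepsilon F_0(x,y)(1)$ with $\|x-e_1\|\le\varepsilon$ satisfies $\langle x^*,e_1\rangle\ge1-O(\varepsilon)$. The rule therefore fails for $V=\{z^*:\langle z^*,e_1\rangle<1/2\}$ and small $\varepsilon$. ∎
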